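# The Generalized Newton Method for Absolute Value Equations: A Sharp Convergence Bound in p-Norms with p Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton method for the absolute value equation (AVE) $Ax-|x|=b$ is known to converge globally when $\|A^{-1}\|_p<1/3$ for some $p$. We prove that there is an absolute constant $p_0$ such that, for $p_0\le p<\infty$, the condition $\|A^{-1}\|_p\le 1/2$ ensures finite termination at the solution from every starting point. No larger constant is valid in all dimensions. The constant $p_0$ is not computed, and some restriction on $p$ is necessary. We also show that $1/3$ can be replaced by $0.485$ in every $p$-norm, and by $\sqrt2-1$ in every absolute norm.

**Keywords:** absolute value equation, generalized Newton, finite termination, $p$-norm

## 1. Introduction

Given $A\in R^{n\times n}$ and $b\in R^n$, the absolute value equation (AVE) is

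$$Ax-|x|=b. \tag{1}$$

Mangasarian [5] proposed solving it by the generalized Newton iteration

$$x^{k+1}=(A-D(x^k))^{-1}b,\qquad D(x)=\mathrm{diag}(\mathrm{sign}(x)), \tag{2}$$

and proved global linear convergence when $\|A^{-1}\|_2<1/4$ and $D(x^k)\ne0$ [5, Proposition 7]. Griewank, Bernt, Radons and Streubel [2] showed that $\|A^{-1}\|_p<1/3$ suffices for any $p$; for $p=2$ see also Bello Cruz, Ferreira and Prudente [1]. To our knowledge, $1/3$ is still the best published constant for each $1<p<\infty$; see [3, 4, 7].

More is known in the maximum norm. If $\|A^{-1}\|_\infty<1/2$, the method terminates within $n+1$ steps [2, 7]. By diagonal scaling, this extends to matrices for which $|A^{-1}|$ has spectral radius below $1/2$, and hence to $p=1$. It yields no dimension-free constant for a large finite $p$. Indeed, a Hadamard matrix $W$ of order $n$ has $\|W\|_p\le n^{1-1/p}$ for $p\ge2$, whereas $|W|$ has spectral radius $n$.

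Let $s_p$ be the supremum of the numbers $s\le1$ such that (2) terminates at the solution for all $n,A,b,x^0$ with $\|A^{-1}\|_p<s$. In Section 2 we prove convergence under $\|A^{-1}\|<\sqrt2-1$ in an arbitrary absolute norm. We then reduce the exclusion of cycles in a $p$-norm to an inequality for one periodic scalar sequence, and deduce that $s_p>0.485$ for all $p$. Section 3 contains our main result, Proposition 10, which gives

$$s_p=\tfrac12\qquad\text{for all sufficiently large finite } p,$$

with termination also when $\|A^{-1}\|_p=1/2$. Thus the limiting value $1/2$ is already attained at a finite exponent that does not depend on $n$. Section 4 lists some remaining questions.

Our notation is as follows. Absolute values and signs are taken componentwise, with $\mathrm{sign}(0)=0$, and $t_+=\max(t,0)$. A norm on $R^n$ is absolute if $|x|\le|y|$ implies $\|x\|\le\|y\|$. Matrix norms are the induced ones, and $S=A^{-1}$. For a real sequence $u=(u_j)$ we define the shift $\tau$ and the map $T$ by

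$$(\tau^ku)_j=u_{j+k},\qquad (Tu)_j=\mathrm{sign}(u_j)\,u_{j+1}.$$

A real number also denotes the corresponding constant sequence. If $Q$ is a quadratic form, $Q(v,w)$ is its symmetric bilinear form. For an $L$-periodic sequence and $\omega^L=1$ we write $\hat u(\omega)=\sum_{k=1}^Lu_k\omega^k$.

## 2. The Generalized Newton Method in Absolute Norms and p-Norms

Suppose that $\|S\|<1$ in an absolute norm. Then $x\mapsto S(|x|+b)$ is a contraction, so (1) has a unique solution $\bar x$. Every matrix $A-D(x)$ is nonsingular, and (2) reads

$$x^{k+1}=SD(x^k)x^{k+1}+Sb. \tag{3}$$

The iterates take finitely many values and are therefore eventually periodic. A fixed point of (2) solves (1). Hence convergence implies finite termination (compare [3]), and both hold if every periodic orbit is constant.

If $X_i=(x_i^k)_k$ is the history of the $i$th component, then $(TX_i)_k$ is the $i$th component of $D(x^k)x^{k+1}$. All our arguments rest on estimates for $T$.

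**Proposition 1 Linear Convergence in an Absolute Norm** *Let $s=\|A^{-1}\|<\sqrt2-1$ in an absolute norm, and put $q=2s/(1-s^2)<1$. For every $b$ and $x^0$, the iteration (2) terminates at $\bar x$, and*

$$\|x^k-\bar x\|\le\frac{q^k}{1-q}\left(\|x^1-x^0\|+\|x^2-x^0\|\right).$$

**Proof:** For real $\alpha,\beta$ we have $|\mathrm{sign}(\beta)\alpha-\mathrm{sign}(\alpha)\beta|\le|\alpha-\beta|$. Adding and subtracting $\mathrm{sign}(u_{k+1})u_k$ therefore gives

$$|(Tu)_{k+1}-(Tu)_k|\le|u_{k+1}-u_k|+|u_{k+2}-u_k|. \tag{4}$$

Since $(Tu)_k$ differs from $|u_k|$ by at most $|u_{k+1}-u_k|$, we also have

$$|(Tu)_{k+2}-(Tu)_k|\le|u_{k+1}-u_k|+|u_{k+2}-u_k|+|u_{k+3}-u_{k+2}|. \tag{5}$$

Put $r_k=\|x^{k+1}-x^k\|+\|x^{k+2}-x^k\|$. By (3) and (4), $\|x^{k+2}-x^{k+1}\|\le sr_k$. By (3) and (5), it follows that $\|x^{k+3}-x^{k+1}\|\le sr_k+s^2r_{k+1}$. Adding these gives $r_{k+1}\le qr_k$. Summing the step lengths completes the proof. ■

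In a $p$-norm we can use a whole orbit at once. Fix $1\le p<\infty$ and a period $L$. Call a function $\Phi$ on $L$-periodic sequences *admissible* if it is shift invariant and is a finite sum of terms $Q^{p/2}$, where each $Q$ is a positive semidefinite quadratic form vanishing on constants. The next lemma uses the Gaussian averaging of Marcinkiewicz and Zygmund [6].

**Lemma 2 Reduction to Scalar Sequences** *If $\Phi$ is admissible, every $L$-periodic orbit of (2) satisfies*

$$\sum_{i=1}^n\Phi(X_i)\le\|S\|_p^p\sum_{i=1}^n\Phi(TX_i). \tag{6}$$

**Proof:** Let $\ell$ be a linear functional vanishing on constants. By (3), $\ell(\tau X_i)=\sum_jS_{ij}\ell(TX_j)$, so

$$\sum_i|\ell(\tau X_i)|^p\le\|S\|_p^p\sum_i|\ell(TX_i)|^p.$$

Take for $\ell$ a centered Gaussian functional with covariance $Q$. The expectation of $|\ell(u)|^p$ is then a fixed positive multiple of $Q(u)^{p/2}$. Now sum over the forms $Q$ and use shift invariance. ■

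For a periodic sequence $u$,

$$Tu=\lim_{t\downarrow0}\tfrac12\big(T(u+t)+T(u-t)\big). \tag{7}$$

An admissible $\Phi$ is convex and continuous. Consequently, an upper bound for $\Phi(Tu)$ that is unchanged when a constant is added to $u$ need only be proved for sequences without zero terms.

**Proposition 3 Finite Termination in Every p-Norm** *Let $\gamma=\sqrt{1-\pi^2/16}$. If*

$$\|A^{-1}\|_p<\sqrt{\frac{1-\gamma}{1+\gamma}}=0.485\ldots$$

*for some $1\le p\le\infty$, then (2) terminates at $\bar x$ for every $b$ and $x^0$.*

**Proof:** By continuity in $p$ we may assume $p<\infty$. On $L$-periodic sequences consider the discrete $H^{1/2}$ energy

$$Q(v)=\frac1L\sum_{\omega^L=1}|1-\omega|\,|\hat v(\omega)|^2,$$

which vanishes exactly on constants. The Fourier series of $|1-e^{it}|$ gives

$$Q(v,w)=\frac4\pi\sum_{k=1}^L\Big(v_kw_k-\sum_{j\ne0}\frac{v_kw_{k+j}}{4j^2-1}\Big).$$

Thus $Q(v)\le\frac4\pi\sum_kv_k^2$ if $v\ge0$, and $Q(v,w)\le0$ if $v,w\ge0$ have disjoint supports. Also, by Parseval's identity and the Cauchy–Schwarz inequality, $\sum_kv_k(w_k-w_{k-1})\le\sqrt{Q(v)Q(w)}$ for all $v,w$.

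Let $u$ have no zero terms. Split $|u|$ into four nonnegative sequences $f^{++},f^{-+},f^{--},f^{+-}$ with disjoint supports, according to the signs of $(u_{k-1},u_k)$. Let $(v,w)$ be either $(f^{-+},f^{++})$ or $(f^{+-},f^{--})$. If $v_k\neq0$, then $v_{k-1}=w_{k-1}=w_k=0$. Hence

$$\frac\pi4Q(v)\le\sum_kv_k^2=\sum_kv_k\big((v+\gamma w)_k-(v+\gamma w)_{k-1}\big)\le\sqrt{Q(v)Q(v+\gamma w)}.$$

It follows that $Q(v+\gamma w)\ge(1-\gamma^2)Q(v)$, that is,

$$-2Q(v,w)\le\gamma\big(Q(v)+Q(w)\big).$$

Now put $y=f^{++}-f^{+-}$ and $z=f^{--}-f^{-+}$. Applying the last inequality to both pairs, and using the sign of $Q$ on disjoint supports, we obtain

$$2Q(y,z)\le\gamma\big(Q(f^{++})+Q(f^{-+})+Q(f^{--})+Q(f^{+-})\big)\le\gamma\big(Q(y)+Q(z)\big).$$

Since $u=y-z$ and $\tau^{-1}Tu=y+z$, this gives $Q(Tu)\le\frac{1+\gamma}{1-\gamma}Q(u)$. By (7), the same holds for all periodic $u$. Lemma 2 with $\Phi=Q^{p/2}$ shows that every periodic orbit is constant. ■

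## 3. The Sharp Bound for Large p

To reach the constant $1/2$ we need an admissible $\Phi$ with $\Phi(Tu/2)\le\Phi(u)$. The critical sequence for this inequality is

$$\xi_j=1-2^j\quad(j\le0),\qquad\xi_j=1\quad(j\ge1).$$

If its zero term is counted as negative, then $T\xi/2=\xi-1/2$. A shift invariant $\Phi$ therefore leaves no slack at $\xi$, and its derivative there has to be chosen exactly. We start from the forms

$$H(v)=\sum_{j\ge1}2^{-j}(v_j-v_0)^2,\qquad g(v)=\sum_{j\ge1}2^{-j}(v_j-v_0),$$

for which $H(\xi)=g(\xi)=1$, and then correct $H$ by terms that are exponentially small in $p$.

Until Lemma 9, $u$ is a nonconstant $L$-periodic sequence without zero terms, and

$$z=Tu/2,\qquad\lambda=0.995,\qquad h_k=H(\tau^ku)^{1/2}>0,\qquad M_k=\max_l\lambda^{|k-l|}h_l.$$

An index $k$ is a *crossing* if $u_ku_{k+1}<0$. Note that $z$ is unchanged when $u$ is replaced by $-u$.

**Lemma 4 One-Step Estimate** *If $k$ is a crossing, then $H(\tau^kz)\le h_k^2$. Otherwise $H(\tau^kz)\le\lambda^2M_k^2$.*

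**Proof:** Take $k=0$. At a crossing,

$$2|z_j-z_0|\le|u_{j+1}|+|u_1|\le|u_{j+1}-u_0|+|u_1-u_0|,$$

and therefore

$$H(z)\le\tfrac12\sum_{j\ge1}2^{-j}\big((u_{j+1}-u_0)^2+(u_1-u_0)^2\big)=h_0^2.$$

Otherwise we may assume $u_0,u_1>0$. If $u$ is positive throughout, then $H(z)=h_1^2/4\le\lambda^2M_0^2$. If not, let $f\ge1$ be the first index with $u_{f+1}<0$, and put $d=u_1-u_{f+1}$. For $0\le j\le f$ we have $2z_j=u_{j+1}$. For $j>f$,

$$4(z_j-z_0)^2\le(|u_{j+1}-u_{f+1}|+d)^2\le(u_{j+1}-u_1)^2+4d\,|u_{j+1}-u_{f+1}|.$$

Sum with the weights $2^{-j}$, apply the Cauchy–Schwarz inequality, and use $2^{-f}d^2\le h_1^2$. The result is

$$H(z)\le\tfrac14h_1^2+2^{-f/2}h_1h_{f+1}\le\big(\tfrac14+2^{-1/2}\big)\lambda^{-3}M_0^2\le\lambda^2M_0^2.\qquad■$$

From now on $p$ exceeds an absolute constant, which we shall increase finitely many times. The constants implied by $O(\cdot)$ and the positive constants $c$ are absolute. In particular, they do not depend on $p$, $L$ or $u$. The value of $c$ may change from line to line. Put

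$$\varepsilon=\lambda^{p/4}.$$

Then $p^2\sqrt\varepsilon\to0$ as $p\to\infty$, and $0.9^{p-2}\le\varepsilon^{10}$ for large $p$. We work in the Hilbert space of two-sided sequences with norm

$$\|v\|_\varepsilon^2=\sum_{j\ge0}2^{-j}v_j^2+\sum_{m\ge1}\varepsilon^mv_{-m}^2.$$

It contains all bounded sequences, and $\|\tau^mv\|_\varepsilon\le\varepsilon^{-|m|/2}\|v\|_\varepsilon$. Define

$$P(v)=\sum_{m\ge1}\varepsilon^m\big(v_{-m}-v_0-(v_1-v_0)\xi_{-m}\big)^2,\qquad R=H+P.$$

The form $P$ vanishes on constants and on $\xi$. Moreover $R(v)=O(\|v\|_\varepsilon^2)$ and $\|v-v_0\|_\varepsilon^2=O(R(v))$.

Let $\Psi$ be the set of linear functionals of norm at most $\varepsilon^2$ that vanish on constants and on $\xi$. For $\psi\in\Psi$ define

$$B(v)=R(v)+2(v_1-v_0)\psi(v)=(1+O(\varepsilon^2))R(v),\qquad N(v)=B(v)^{1/2}. \tag{8}$$

Thus $B$ is positive semidefinite and vanishes on constants. For $m\ne0$ put

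$$\Gamma_m(v)=N(\tau^m\xi)^{p-2}B(\tau^m\xi,\tau^mv),\qquad\Gamma=\sum_{m\ne0}\Gamma_m.$$

The functional $p\Gamma_m$ is the derivative of $v\mapsto N(\tau^mv)^p$ at $\xi$.

**Lemma 5 Choice of the Correction** *For all $\psi\in\Psi$ and $m\ne0$,*

$$N(\tau^m\xi)\le0.88^{|m|},\qquad\|\Gamma_m\|\le\varepsilon^{9|m|}. \tag{9}$$

*Furthermore, there is a $\psi\in\Psi$ such that*

$$\psi+\Gamma=\Gamma(\xi)\,g. \tag{10}$$

**Proof:** For $m\ge1$, direct calculation gives $H(\tau^m\xi)=0$, $P(\tau^m\xi)=O(\varepsilon^m)$, and

$$H(\tau^{-m}\xi)=\frac{2^{m+1}-2m-1}{4^m}\le\Big(\frac34\Big)^m,\qquad P(\tau^{-m}\xi)=O(\varepsilon4^{-m}).$$

Since $3/4<0.88^2$, the first bound in (9) follows. The second follows from

$$|\Gamma_m(v)|\le N(\tau^m\xi)^{p-1}N(\tau^mv)=O\big(\varepsilon^{10|m|-|m|/2}\|v\|_\varepsilon\big).$$

The functional $\Gamma(\xi)g-\Gamma$ has norm $O(\varepsilon^9)$ and vanishes on constants and on $\xi$. Hence $\psi\mapsto\Gamma(\xi)g-\Gamma$ maps $\Psi$ into itself. For fixed $v$, the number $\Gamma_m(v)$ is a continuous function of $\psi(\tau^m\xi)$ and $\psi(\tau^mv)$, and the series for $\Gamma(v)$ converges uniformly on $\Psi$. The map is therefore weakly continuous.

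The set $\Psi$ is nonempty, convex and weakly compact. By Tychonoff's theorem [8], a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. This gives (10). ■

We fix such a $\psi$ and define the admissible function

$$\Phi(v)=\sum_{k=1}^LN(\tau^kv)^p. \tag{11}$$

Our task is to bound the sum over one period of

$$\delta_k=N(\tau^kz)^p-N(\tau^ku)^p.$$

By the definition of $h_j$ and by (4), both $|u_{j+1}-u_j|$ and $|z_{j+1}-z_j|$ are at most $2h_j\le2\lambda^{-|j-k|}M_k$. Hence

$$P(\tau^ku)+P(\tau^kz)=O(\varepsilon M_k^2). \tag{12}$$

Call $k$ a *peak* if it is a crossing and $h_k\ge\lambda M_k$. Since $p\varepsilon\to0$, Lemma 4, (8) and (12) give

$$\delta_k\le2\lambda^pM_k^p-\tfrac12h_k^p\qquad\text{if $k$ is not a peak.} \tag{13}$$

For a peak $k$, define its *defect* and its *window* by

$$\Delta_k=\frac{\|\tau^ku-u_{k+1}\xi\|_\varepsilon}{h_k},\qquad I_k=\{k\}\cup\{l:\Delta_k\le\varepsilon^{1+|l-k|}\}.$$

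Because $u_k\ne0$, the defect is positive and the window is a finite interval.

When studying one peak, we shift, rescale and change sign so that $k=0$, $h_0=1$ and $u_0<0<u_1$. We call such a peak *normalized* and write

$$\alpha=u_1,\qquad\zeta=u-\alpha\xi,\qquad\eta=z+\alpha/2-\alpha\xi,\qquad\Delta=\|\zeta\|_\varepsilon.$$

Then $\zeta_1=\eta_0=0$. For $j\ne0$, the identity $\xi_j=(1+\xi_{j+1})/2$ gives

$$\eta_j=\begin{cases}\zeta_{j+1}/2,&u_j>0,\\-\zeta_{j+1}/2-\alpha\xi_{j+1},&u_j<0.\end{cases} \tag{14}$$

In the second case $|\zeta_j|\ge\alpha\xi_j\ge\alpha\xi_{j+1}$. Thus $|\eta_j|\le|\zeta_j|+|\zeta_{j+1}|/2$ in both cases. We shall use the bounds

$$\|\eta\|_\varepsilon\le2\Delta,\qquad\alpha+|u_0|\le\sqrt2,\qquad\alpha=1+O(\Delta). \tag{15}$$

The second follows from $h_0=1$, and the third from $|\alpha-1|\le H(\zeta)^{1/2}$.

Call an index *covered* if it belongs to $I_k\setminus\{k\}$ for some peak $k$.

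**Lemma 6 Structure of the Windows** *At a normalized peak, for $m\in I_0\setminus\{0\}$, $v\in\{\zeta,\eta\}$ and $0\le t\le1$,*

$$N(\tau^m(\alpha\xi+tv))\le0.9^{|m|}. \tag{16}$$

*Every covered index $l$ satisfies $h_l<\lambda M_l$. If a covered index $l$ is a crossing, then so is $l+1$. Distinct peaks have disjoint windows.*

**Proof:** Let $I_0=\{-K,\dots,K\}$ with $K\ge1$, so that $\Delta\le\varepsilon^{1+K}$. By (9) and (15), the left side of (16) is at most $(1+O(\varepsilon))0.88^{|m|}+O(\varepsilon^{1+|m|/2})$. This proves (16). Taking $v=\zeta$ and $t=1$ gives

$$h_m\le(1+O(\varepsilon^2))0.9^{|m|}<\lambda^{1+|m|}\le\lambda M_m.$$

For $0<|j|\le2K+1$ we have $|\zeta_j|\le\varepsilon^{-|j|/2}\Delta\le\sqrt\varepsilon$ and $\xi_j\ge1/2$, so $u_j>0$. The only crossings within distance $2K$ of $0$ are therefore $-1$ and $0$. This proves the statement about crossings.

Since $-1$ is covered, it is not a peak, so no other peak lies within distance $2K$ of $0$. Applying this to the larger of two windows shows that they cannot meet. ■

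Every index is now a peak, a covered index, or a *free* index, meaning that it lies in no window. Define

$$G_k=\begin{cases}h_k^p\Delta_k^2,&k\text{ a peak},\\h_k^p,&k\text{ free},\\0,&k\text{ covered},\end{cases}\qquad E_k=\sum_{m\ge1}(2\sqrt\varepsilon)^mG_{k-m}.$$

We shall show that each window and each free index gains a fixed multiple of $G_k$, and that the total error is small compared with the total gain.

**Lemma 7 Gain at a Peak** *At a normalized peak, $R(z)-R(u)\le-c\Delta^2+2E_0$.*

**Proof:** Write $\Delta^2=\Delta_+^2+\Delta_-^2$, where $\Delta_+^2=\sum_{j\ge0}2^{-j}\zeta_j^2$. We treat $H$ and $P$ separately.

Put $a=-u_0$ and $\mu=\sum_{j\ge1}2^{-j}u_{j+1}$. For $j\ge1$ we have $\eta_j=z_j-\alpha/2$, and so $(z_j-z_0)^2+\eta_j^2=(u_{j+1}^2+\alpha^2)/2$. Expanding the squares gives the two identities

$$H(u)-H(z)=\sum_{j\ge1}2^{-j}\eta_j^2+a(a+\alpha+\mu),$$

$$1=h_0^2=(a+\alpha)(a+\mu)+\tfrac12h_1^2.$$

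At a peak $h_1\le\lambda^{-2}$, so $(a+\alpha)(a+\mu)\ge0.48$. Since $(a+\alpha)^2\le2$, we get $a+\mu\ge a/5$. The last term of the first identity is thus at least $\zeta_0^2/5$.

Let $f\ge2$ be the first positive index with $u_f<0$; it exists by periodicity. By (14), $|\eta_{f-1}|\ge\alpha/2$, so

$$\sum_{j\ge f}2^{-j}\alpha^2\le4\sum_{j\ge1}2^{-j}\eta_j^2.$$

Again by (14), $|\zeta_{j+1}|=2|\eta_j|$ for $1\le j<f$, and $|\zeta_{j+1}|\le2|\eta_j|+2\alpha$ for $j\ge f$. Hence $\sum_{j\ge2}2^{-j}\zeta_j^2=O(\sum_{j\ge1}2^{-j}\eta_j^2)$. As $\zeta_1=0$, we have proved

$$H(z)-H(u)\le-c\Delta_+^2. \tag{17}$$

Next, $P(u)=P(\zeta)$ and $P(z)=P(\eta)$. Put

$$F^2=\sum_{m\ge1,\ u_{-m}<0}\varepsilon^m\alpha^2\xi_{1-m}^2\le\Delta_-^2.$$

The triangle inequality, (14), (15) and the bound $\sum_{m\ge1}\varepsilon^m\zeta_{1-m}^2\le\varepsilon\Delta^2$ give

$$P(u)^{1/2}=\Delta_-+O(\sqrt\varepsilon\,\Delta),\qquad P(z)^{1/2}\le F+O(\sqrt\varepsilon\,\Delta).$$

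Consequently

$$P(z)-P(u)\le F^2-\Delta_-^2+O(\sqrt\varepsilon\,\Delta^2). \tag{18}$$

Fix an absolute integer $m_0\ge4$ with $6\lambda^{m_0/8}\le1$, so that $6^p\varepsilon^{m_0/2}\le1$. We divide the terms of $F^2$ into three groups.

(i) *Terms with $m\le m_0$.* Here $\alpha\xi_{1-m}\le(1-2^{-m})\alpha\xi_{-m}\le(1-2^{-m_0})|\zeta_{-m}|$. These terms total at most $(1-2^{-m_0})\Delta_-^2$.

(ii) *Terms with $m>m_0$ and $\min(u_{1-m},u_{2-m})<\alpha/2$.* One of $|\zeta_{1-m}|$ and $|\zeta_{2-m}|$ is then at least $\alpha/4$. These terms total $O(\varepsilon\Delta^2)$.

(iii) *The remaining terms.* If $\alpha<1/2$, then $\Delta\ge c$ by (15), and these terms total $O(\varepsilon)=O(\varepsilon\Delta^2)$. Suppose that $\alpha\ge1/2$, and put $l=-m$. Then $l$ is a crossing and $l+1$ is not, so $l$ is not covered, by Lemma 6. Also $u_{l+1}\ge1/4$, whence $h_l\ge1/6$. If $l$ is a peak, then

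$$h_l\Delta_l\ge2^{-m/2}|u_0-u_{l+1}|\ge2^{-m/2}/4.$$

Whether $l$ is a peak or free, it follows that $G_{-m}\ge6^{-p}2^{-m}$. The term in question is therefore at most

$$2\varepsilon^m\le2\cdot6^p(2\varepsilon)^mG_{-m}\le2(2\sqrt\varepsilon)^mG_{-m},$$

and this group totals at most $2E_0$.

Substitution in (18) gives

$$P(z)-P(u)\le-2^{-m_0}\Delta_-^2+O(\sqrt\varepsilon\,\Delta^2)+2E_0.$$

Adding (17) proves the lemma for large $p$. ■

**Lemma 8 Gain over a Window** *For every peak $k$,*

$$\sum_{l\in I_k}\delta_l\le-cG_k+2pE_k. \tag{19}$$

**Proof:** Both sides are homogeneous of degree $p$, so we may normalize the peak. We have $\psi(u)=\psi(\zeta)$ and $\psi(z)=\psi(\eta)$, while $u_1-u_0$ and $z_1-z_0$ are both $\alpha+O(\Delta)$. Lemma 7 and (8) give

$$B(z)-B(u)\le2\alpha\psi(\eta-\zeta)-c\Delta^2+2E_0. \tag{20}$$

By Lemma 4 and (12), $V=\max(B(u),B(z))=1+O(\varepsilon)$. We can write $\delta_0=\kappa\,(B(z)-B(u))$, where $\kappa$ is a divided difference of $t^{p/2}$, or its derivative if the two values coincide. This number lies between $V^{p/2-1}$ and $\frac p2V^{p/2-1}$. Thus $1/2\le\kappa\le p$.

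If $\Delta>\varepsilon$, then $I_0=\{0\}$, and the first term on the right of (20) is $O(\varepsilon^2\Delta)=O(\varepsilon\Delta^2)$. This proves (19) in that case.

Now let $\Delta\le\varepsilon$. Then $\alpha^p=1+O(p\varepsilon)$, and both $N(u)$ and $N(z)$ equal $\alpha+O(\Delta)$. By the mean value theorem, $\kappa=\frac p2\alpha^{p-2}(1+O(p\Delta))$. Multiplying (20) by $\kappa$ and absorbing an error $O(p^2\varepsilon^2\Delta^2)$, we obtain

$$\delta_0\le p\alpha^{p-1}\psi(\eta-\zeta)-c\Delta^2+2pE_0. \tag{21}$$

The second derivative of $N^p$ at $w$ in the direction $v$ lies between $0$ and $p^2N(w)^{p-2}N(v)^2$. For $m\in I_0\setminus\{0\}$, Taylor's formula at $\alpha\tau^m\xi$ and (16) therefore give

$$\delta_m\le p\alpha^{p-1}\Gamma_m(\eta-\zeta)+O(p^2\varepsilon^{9|m|}\Delta^2). \tag{22}$$

For $m\notin I_0$ we have $\Delta>\varepsilon^{1+|m|}\ge\varepsilon^{2|m|}$. Then (9) and (15) give $|\Gamma_m(\eta-\zeta)|\le3\varepsilon^{7|m|}\Delta^2$. Adding (21) and (22), and completing the series for $\Gamma$, we find

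$$\sum_{m\in I_0}\delta_m\le p\alpha^{p-1}(\psi+\Gamma)(\eta-\zeta)-c\Delta^2+2pE_0. \tag{23}$$

By (10), $\psi+\Gamma=\Gamma(\xi)g$, where $0\le\Gamma(\xi)=O(\varepsilon^9)$. Finally,

$$\begin{aligned}g(\eta-\zeta)=g(z)-g(u)&=u_0+\sum_{j\ge2}2^{-j}\big(\mathrm{sign}(u_{j-1})-1\big)u_j\\&\le2\sum_{j\ge2}2^{-j}(-u_j)_+\le\frac{\Delta^2}{2\alpha},\end{aligned}$$

because $\zeta_j^2=(u_j-\alpha)^2\ge4\alpha(-u_j)_+$ for $j\ge2$. The first term on the right of (23) is thus bounded above by $O(p\varepsilon^9\Delta^2)$ and can be absorbed. ■

**Lemma 9 The Scalar Inequality** *There are absolute constants $p_0<\infty$ and $c>0$ such that, for $p_0\le p<\infty$, every $L$ and every $L$-periodic real sequence $u$, the function (11) satisfies*

$$\Phi(Tu/2)\le\Phi(u)-c\min_kH(\tau^ku)^{p/2}. \tag{24}$$

*In particular, $\Phi(Tu/2)<\Phi(u)$ unless $u$ is constant.*

**Proof:** For constant $u$ both sides of (24) vanish. By (7), we may assume that $u$ is nonconstant and has no zero terms.

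Let $k$ be free, and choose $l$ with $M_k=\lambda^{|k-l|}h_l$. Since $M_k\ge\lambda^{|k-l|}M_l$, we have $h_l=M_l$. By Lemma 6, $l$ is not covered. If $l$ is a peak, then $k\notin I_l$, so $\Delta_l>\varepsilon^{1+|k-l|}$. Whether $l$ is a peak or free, we conclude that

$$\lambda^pM_k^p=\varepsilon^{4(1+|k-l|)}h_l^p\le\varepsilon^{2(1+|k-l|)}G_l.$$

Hence (13) gives

$$\delta_k\le-\tfrac12G_k+2\sum_{m=-\infty}^\infty\varepsilon^{2(1+|m|)}G_{k+m}. \tag{25}$$

The windows and the free indices form an $L$-periodic partition of the integers. Sum (19) over the peaks and (25) over the free indices of one period. For large $p$ this yields

$$\Phi(z)-\Phi(u)\le\big(-c+O(p\sqrt\varepsilon)\big)\sum_{k=1}^LG_k\le-\frac c2\sum_{k=1}^LG_k.$$

An index $k$ that maximizes $h_k$ is not covered. If it is free, then $G_k=h_k^p$. If it is a peak, then

$$G_k\ge h_k^{p-2}\sum_{j\ge2}2^{-j}(u_{k+j}-u_{k+1})^2=\tfrac12h_k^{p-2}h_{k+1}^2.$$

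In both cases $G_k\ge\frac12\min_lh_l^p$, which proves (24). ■

Our main result now follows. The matrices used to show sharpness are the cyclic ones of [2, Section 7]; see also [7, Section 6].

**Proposition 10 Sharp Condition for Finite Termination** *There is an absolute constant $p_0<\infty$ such that the following hold for $p_0\le p<\infty$.*

*(i) If $\|A^{-1}\|_p\le1/2$, then for every $b$ the AVE (1) has a unique solution, and the iteration (2) is well defined and reaches it in finitely many steps from every $x^0$.*

*(ii) For every $s>1/2$ there are $n,A,b,x^0$ with $\|A^{-1}\|_p\le s$ for which (2) cycles without reaching a solution.*

**Proof:** (i) By the opening paragraph of Section 2, it suffices to exclude a nonconstant periodic orbit. For such an orbit some $X_i$ is nonconstant, and Lemmas 2 and 9 give the contradiction

$$\sum_i\Phi(X_i)\le\sum_i\Phi(TX_i/2)<\sum_i\Phi(X_i).$$

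(ii) We may assume $s\le2/3$. Choose $n$ with $s+\dots+s^{n-1}>1$. Define $(Sv)_i=sv_{i-1}$ with indices modulo $n$, put $A=S^{-1}$, and let $Sb$ be the vector of ones. Then $\|S\|_p=s$ for every $p$.

Suppose that the last component of an iterate is negative and the others are positive. By (3), the next iterate $x$ satisfies $x_1=1-sx_n$ and $x_i=1+sx_{i-1}$ for $i\ge2$. Hence

$$x_1=\frac{1-s-\dots-s^{n-1}}{1+s^n}\in(-1,0),$$

and $x_2,\dots,x_n>0$. By cyclic symmetry, the single negative component advances by one position at every step. ■

**Remark 11** *Proposition 10(i) fails for $p=2$, so a restriction on $p$ is needed.* Take $L=8$, $t=\tan(\pi/16)<1/5$ and $w_k=1+t\cot\theta_k$, where $\theta_k=(2k-1)\pi/16$. Then $w_0=0$, $w_1=2$ and $w_2,\dots,w_7>0$. The identity $\cot\theta_k=-i\sum_{j=1}^7e^{2ij\theta_k}$ shows that $|\hat w(\omega)|=8t$ for $\omega\ne1$.

Let $\beta=\sqrt{4-64t^2}>6/5$. Obtain $u$ and $y$ from $w$ by replacing $w_1$ with $\beta$ and $-\beta$, respectively. For $\omega\neq1$ we have $|\hat w(\omega)|^2=(2-\beta)(2+\beta)$, and hence

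$$\frac{|\hat u(\omega)|^2}{|\hat y(\omega)|^2}=\frac{|\hat w(\omega)-(2-\beta)\omega|^2}{|\hat w(\omega)-(2+\beta)\omega|^2}=\frac{2-\beta}{2+\beta}\in\Big(0,\frac14\Big).$$

These ratios stay in $(0,1/4)$ when $u_0=y_0$ is made slightly negative, and then $\tau y=Tu$. There is therefore a nonsingular real circulant $S$ with $\|S\|_2<1/2$ for which $u-Sy$ is constant. With $A=S^{-1}$ and $b=Au-y$, the eight shifts of $u$ form a cycle of (2).

## 4. Conclusion

We have shown that $1/2$ is the exact dimension-free bound on $\|A^{-1}\|_p$ for global finite termination of the generalized Newton method when $p$ is finite and sufficiently large. For every $p$, Proposition 3 and the example in Proposition 10(ii) give $0.485<s_p\le1/2$. In an arbitrary absolute norm, $\|A^{-1}\|<\sqrt2-1$ ensures linear convergence and finite termination.

The value of $p_0$ that could be extracted from our proof would be very large, and we do not know the least valid one. We also do not know whether $s_p=1/2$ on an interval to the right of $p=1$, or whether $\sqrt2-1$ is optimal for general absolute norms. Finally, our proof of Proposition 10 gives no polynomial bound on the number of iterations, and such a bound would be of interest.
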